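# U-Clip Below the Signal: Convergence at Every Clipping Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** U-Clip stores whatever gradient clipping removes and adds it to the next gradient. Elesedy and Hutter (2023) proved an $O(T^{-1/2})$ rate for it on convex problems, assuming coordinate clipping, bounded stochastic gradients, and a threshold that exceeds the true gradient by a margin. We remove all three assumptions. On a fixed convex Lipschitz objective with finite-variance noise, the unmodified algorithm converges at rate $O(T^{-1/2})$ for *every* positive threshold. For norm clipping, the constant is dimension free and polynomial in the ratio of gradient size to threshold. For coordinate clipping it is exponential, and we prove that exponential growth in a power of this ratio is unavoidable. For time-varying objectives the margin cannot be dropped. There we replace the original bound by a dimension-free one with optimal dependence on the margin.

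## 1 Introduction

Stochastic gradient descent (SGD) takes steps proportional to a noisy gradient, so a single large sample can move the iterate a long way. Clipping prevents this. Write $\operatorname{clip}(v,\gamma)$ for the Euclidean projection of $v\in\mathbb R^d$ onto $\gamma C$. The set $C$ is the Euclidean unit ball for *norm clipping* and the cube $[-1,1]^d$ for *coordinate clipping*.

A clipped gradient is biased. Elesedy and Hutter (2023) proposed to correct the bias with a buffer $\Delta_t$, called the *carry*. Applied to SGD with stochastic subgradients $g_t$, their method U-Clip starts from $\Delta_1=0$ and iterates

$$
u_t=\operatorname{clip}(\Delta_t+g_t,\gamma),\qquad \Delta_{t+1}=\Delta_t+g_t-u_t,\qquad x_{t+1}=x_t-\eta u_t. \tag{1}
$$

Their main result (Theorem 2.1 there) concerns coordinate clipping. Suppose that every coordinate of $g_t$ is bounded by $G_\infty$, and that $\gamma$ exceeds the magnitude of every coordinate of the expected gradient by a margin $\alpha>0$. Then $\eta=T^{-1/2}$ gives a bound on the expected average regret with leading term

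$$
\frac{8G_\infty^4d^{3/2}\gamma}{\alpha^3\sqrt T}. \tag{2}
$$

The margin ensures that only noise is clipped. Their analysis excludes thresholds below the signal, and they leave norm clipping and unbounded gradients open.

**Main Idea.** Without a margin the carry can grow for a long time, but its growth is paid for by a fall in the objective $f$. We therefore study the energy

$$
f(x)-\min f+\eta\gamma\|\Delta\|_*,\qquad\text{where }\|\Delta\|_*=\max_{u\in C}\langle u,\Delta\rangle .
$$

The carry behaves like a momentum, and the subtraction of $u_t$ in (1) behaves like friction. Noise and nonsmoothness can add energy much faster than friction removes it. The main work is to show that convexity prevents this from continuing for long.

**Summary.** Let $G^2$ bound the second moment of $\|g_t\|$. We prove regret bounds of the form $O(1/(\eta T))+\eta\cdot(\text{constant})$, with the following constants.

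| Objective | Clipping | Margin | Upper bound | Lower bound |
|---|---|---|---|---|
| Fixed | Norm | None | $O(G^4/\gamma^2)$ | |
| Fixed | Coordinate | None | $\gamma^2d^{5/2}e^{O(G/\gamma)}$ | $\gamma^2e^{\Omega((G/\gamma)^{2/3})}$ |
| Time-varying | Either | $\alpha$ | $G^2+\gamma\sigma^2/(2\alpha)$ | $\Omega(\gamma\sigma^2/\alpha)$ |

Here $\sigma^2$ bounds the noise variance. Under the original hypotheses, the last row improves (2) by a factor of order $\sqrt d\,(G_\infty/\alpha)^2$.

### 1.1 Motivation: Clipping the Signal

Two examples show what changes when the margin is lost.

**Example 1.1 (The carry is not small).** Take $f(x)=G|x|$, exact gradients, $x_1=1$ and $\gamma<G$. The margin condition fails at every $x\neq0$, however close to the minimizer. The iterate needs about $1/(\eta\gamma)$ steps to reach $0$. By then the carry is about $(G-\gamma)/(\eta\gamma)$, and it drives the iterate past the minimizer. The regret lemma of Elesedy and Hutter contains the product of $\eta$ and the largest expected carry. In this example that product does not tend to zero with $\eta$, so no improved carry bound can make the lemma give convergence.

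**Example 1.2 (Time-varying objectives).** Let $T=6m$ and $x_1=0$. Take $f_t(x)=2\gamma x$ for $t\le3m$ and $f_t(x)=-2\gamma x$ afterwards, so that $\sum_tf_t=0$. With exact gradients, $u_t=\gamma$ for all $t\le4m$. Hence $x_t=-\eta\gamma(t-1)$ in the first half and $x_t\le-2m\eta\gamma$ throughout the second. The total regret is at least

$$
2\eta\gamma^2\left(6m^2-\tfrac92m^2\right)=\frac{\eta\gamma^2T^2}{12}.
$$

With $\eta=T^{-1/2}$ the average regret diverges. This is why our results without a margin concern a fixed objective.

### 1.2 Related Work

Clipped SGD with a fixed threshold generally reaches only a neighborhood of the solution (Chen et al., 2020; Koloskova et al., 2023; Khah et al., 2025). The bias can be avoided for overparameterized models (Lobanov and Koloskova, 2026). Recent convex analyses (Liu, 2025, 2026) control it through estimates that need a threshold of at least twice the true gradient norm. They also cover infinite variance, which we do not. In the nonsmooth case, Mai and Johansson (2021) allow any fixed threshold if the batch size grows and the objective grows quadratically. Their single-sample result for clipped momentum uses our moment assumption and requires $\gamma\ge2G$.

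Recursion (1) is error feedback (Seide et al., 2014) applied to clipping. The standard theory (Stich et al., 2018; Karimireddy et al., 2019) needs a uniformly contractive compressor, and clipping is not one. We borrow its virtual iterate in Lemma 2.3.

Other forms of feedback do permit small thresholds on *smooth* objectives. DiceSGD (Zhang et al., 2024) clips the gradient and the buffer separately, and its theorem requires the second threshold to exceed a bound on the noise. Clip21 and its stochastic extension (Khirirat et al., 2023; Islamov et al., 2025) clip corrections to a gradient estimator, so the threshold does not bound the step. We know of no earlier rate for (1) at arbitrary thresholds.

Energies of the above kind are familiar from Hamiltonian descent (Maddison et al., 2018). They have given asymptotic results for soft-clipped and orthogonalized momentum (Williamson and Stillfjord, 2024; Lai et al., 2026), and Mai and Johansson (2021) use a discrete energy inequality without smoothness. Our argument under a margin adapts Kingman's (1962) bound for queues. Averaging convexity inequalities over time delays is in the spirit of Zames and Falb (1968). Fitting a convex function to a prescribed cycle is a technique used for the heavy ball method by Goujaud et al. (2023).

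## 2 Theory

**General Assumptions and Notation.** The functions $f_t:\mathbb R^d\to\mathbb R$ are convex. They and $x_1$ are deterministic. The $g_t$ are adapted to a filtration $(\mathcal F_t)$. With $\bar g_t=\mathbb E[g_t\mid\mathcal F_{t-1}]$ and $\xi_t=g_t-\bar g_t$, we assume

$$
\bar g_t\in\partial f_t(x_t),\qquad \mathbb E[\|g_t\|^2\mid\mathcal F_{t-1}]\le G^2,\qquad \mathbb E[\|\xi_t\|^2\mid\mathcal F_{t-1}]\le\sigma^2 .
$$

One may always take $\sigma=G$. The norm $\|\cdot\|$ is Euclidean. The norm $\|\cdot\|_*$ is Euclidean for norm clipping and $\ell_1$ for coordinate clipping. Because $u_t$ is a projection,

$$
\langle u_t,\Delta_{t+1}\rangle=\gamma\|\Delta_{t+1}\|_*. \tag{3}
$$

In both norms, $\Delta_{t+1}$ is no larger than $\Delta_t+g_t$.

Let $x_*$ minimize $\sum_{t\le T}f_t$, let $D=\|x_1-x_*\|$, and define the average regret

$$
R_T=\frac1T\sum_{t=1}^T\big(f_t(x_t)-f_t(x_*)\big).
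$$

The letter $c$ denotes absolute constants, which we have not optimized.

### 2.1 Convergence Results

Our main theorem needs no margin. Since $G$ is only an upper bound, the condition $G\ge\gamma$ below does not restrict $\gamma$.

**Theorem 2.1 (Every threshold).** *Let $f_t=f$ be convex and $G$-Lipschitz, and put $F=f(x_1)-f(x_*)$. For every $\eta>0$ and $0<\gamma\le G$, U-Clip satisfies*

$$
\mathbb E[R_T]\le\frac{D^2+24F^2/\gamma^2}{\eta T}+\eta\gamma^2K
$$

*in each of the following cases:*

1. *norm clipping, with $K=c\,(G/\gamma)^4$ and any $T\ge K$;*
2. *coordinate clipping, with $K=d^{5/2}e^{cG/\gamma}$ and any $T\ge1$.*

Thus $\eta=T^{-1/2}$ gives $\mathbb E[R_T]=O(T^{-1/2})$, and neither $\eta$ nor $\gamma$ has to depend on the problem. By convexity, the same bound holds for the suboptimality of the average iterate. The proof also gives $\mathbb E\|\Delta_{T+1}\|=O(\sqrt T)$, both for fixed $\eta$ and for $\eta=T^{-1/2}$. So at every threshold U-Clip remains unbiased on average in the sense of Elesedy and Hutter.

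When there is a margin, the objective and the threshold may vary with time.

**Theorem 2.2 (With a margin).** *Run U-Clip with either type of clipping and $\mathcal F_{t-1}$-measurable thresholds $\gamma_t\in[\alpha,\gamma]$, where $\alpha>0$. If $\bar g_t\in(\gamma_t-\alpha)C$ for all $t$, then*

$$
\mathbb E[R_T]\le\frac{D^2}{2\eta T}+\eta\left(G^2+\frac{\gamma\sigma^2}{2\alpha}\right).
$$

Under the hypotheses of (2) we may take $G^2=\sigma^2=dG_\infty^2$. With the same learning rate, this gives

$$
\mathbb E[R_T]\le\frac{D^2+3dG_\infty^2\gamma/\alpha}{2\sqrt T}.
$$

Both theorems are proved in Section 6.1 from the results below.

### 2.2 From the Carry to the Regret

The next lemma charges the regret to the carry summed over time. This accommodates the large but temporary carry of Example 1.1.

**Lemma 2.3.** *For any adapted thresholds,*

$$
T\,\mathbb E[R_T]\le\frac{D^2}{2\eta}+\frac{\eta G^2T}{2}+\eta\sum_{t=1}^T\mathbb E\langle\bar g_t,\Delta_t\rangle .
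$$

*For a constant threshold $\gamma$, the last sum is at most*

$$
W:=\tfrac12\,\mathbb E\|\Delta_{T+1}\|^2+\gamma\sum_{t=1}^T\mathbb E\|\Delta_t\|_* .
$$

*Proof.* The virtual iterate $y_t=x_t-\eta\Delta_t$ satisfies $y_1=x_1$ and $y_{t+1}=y_t-\eta g_t$. Therefore

$$
\langle g_t,x_t-x_*\rangle=\frac{\|y_t-x_*\|^2-\|y_{t+1}-x_*\|^2}{2\eta}+\frac\eta2\|g_t\|^2+\eta\langle g_t,\Delta_t\rangle .
$$

Both $x_t$ and $\Delta_t$ are $\mathcal F_{t-1}$-measurable. Summing, taking expectations and using convexity gives the first claim. For the second, sum the expectations of

$$
\tfrac12\|\Delta_{t+1}\|^2-\tfrac12\|\Delta_t\|^2\ge\langle g_t-u_t,\Delta_t\rangle\ge\langle g_t,\Delta_t\rangle-\gamma\|\Delta_t\|_* .\qquad\square
$$

### 2.3 Carry Bounds

In the setting of Theorem 2.1, make the substitutions

$$
x\mapsto\frac{x-x_*}{\eta\gamma},\qquad f\mapsto\frac{f-f(x_*)}{\eta\gamma^2},\qquad (g_t,u_t,\Delta_t,G)\mapsto\frac1\gamma(g_t,u_t,\Delta_t,G). \tag{4}
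$$

They reduce the problem to the *normalized setting*, in which $\eta=\gamma=1$, $\min f=0$ and $G\ge1$. There we write

$$
S=\sum_{t=1}^T\mathbb Ef(x_t),\qquad N=\sum_{t=1}^T\mathbb E\|\Delta_t\|_* .
$$

Lemma 2.3 bounds $S$ in terms of $W$. The next two propositions bound $W$ in terms of $S/2$.

**Proposition 2.4 (Norm clipping).** *In the normalized setting, for $T\ge cG^4$,*

$$
W\le\tfrac12S+3F^2+cG^4T .
$$

The proof is in Section 6.2. In outline, the energy decreases in expectation whenever the carry is large. The dangerous times are those at which the carry is small although the iterate lies on a long, steep slope of $f$. Convexity then supplies a fixed direction in which the carry must drift, so such times are rare.

**Proposition 2.5 (Coordinate clipping).** *In the normalized setting, for $T\ge1$,*

$$
W\le\tfrac12S+12F^2+d^{5/2}e^{cG}T .
$$

A different argument is needed here, because coordinates with a small carry can keep supplying energy to those with a large one. In Section 6.3 we average over $O(G)$ dyadic time scales and show that the supply cannot exceed the friction on all of them.

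**Proposition 2.6 (With a margin).** *Under the hypotheses of Theorem 2.2,*

$$
\frac1T\sum_{t=1}^T\mathbb E\langle\bar g_t,\Delta_t\rangle\le\frac{\gamma\sigma^2}{2\alpha}+\frac{G^2}2 .
$$

*Proof.* Put $\theta=\alpha/\gamma\le1$. Then $\theta\bar g_t\in\alpha C$, so $(1+\theta)\bar g_t\in\gamma_tC$. Since $\|\Delta_{t+1}\|$ is the distance from $\Delta_t+g_t$ to $\gamma_tC$, we have $\|\Delta_{t+1}\|\le\|\Delta_t-\theta\bar g_t+\xi_t\|$. Hence

$$
\mathbb E\|\Delta_{t+1}\|^2\le\mathbb E\|\Delta_t\|^2-2\theta\,\mathbb E\langle\bar g_t,\Delta_t\rangle+\theta^2G^2+\sigma^2 .
$$

Sum over $t$ and divide by $2\theta T$. $\square$

## 3 Lower Bounds

The gap between the two cases of Theorem 2.1 belongs to the algorithm, and it appears even without noise.

**Theorem 3.1 (Coordinate clipping can be exponentially worse).** *Let $L\ge3$ be an integer and let $\eta,\gamma>0$. There are a polyhedral convex function $f$ on $\mathbb R^{3L+1}$ that attains its minimum, a starting point, and a choice of exact subgradients with the following properties. Every subgradient of $f$ has coordinates of magnitude at most $(8L+1)\gamma$, and U-Clip with coordinate clipping satisfies*

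$$
f(x_t)-\min f\ge2^L\eta\gamma^2\qquad\text{for all }t>2^{L-1}.
$$

This function is $G$-Lipschitz with $G=18L^{3/2}\gamma$. Letting $T\to\infty$ shows that the second case of Theorem 2.1 needs

$$
K\ge2^{(G/(18\gamma))^{2/3}}
$$

in dimension $3L+1$. In particular, no polynomial in $d$ and $G/\gamma$ suffices. The proof is in Section 6.4.

**Proposition 3.2 (The margin term is sharp).** *Let $0<2\alpha\le\sigma\le\gamma/2$. For each even $T$ there is a one-dimensional instance of Theorem 2.2 with $D=0$, such that for fixed $\eta$*

$$
\liminf_{T\to\infty}\mathbb E[R_T]\ge\eta\,\frac{(\gamma-\alpha)\,\sigma(\sigma-\alpha)}{2\alpha}\ge\frac{3\eta\gamma\sigma^2}{16\alpha}.
$$

As $\alpha\to0$ this matches Theorem 2.2, including the leading constant. The proof is in Section 6.5.

## 4 Conclusion

On a fixed convex objective, the carry removes the bias of clipping however small the threshold is, and SGD keeps its $T^{-1/2}$ rate. With a margin, norm and coordinate clipping obey the same bound. Once the signal is clipped, their worst cases are exponentially far apart.

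## 5 Suggestions for Future Work

- Find the best power of $G/\gamma$ for norm clipping. We do not know whether the fourth power in Theorem 2.1 can be lowered to the second, which would match the corresponding term for SGD.
- Close the gap between the exponents $(G/\gamma)^{2/3}$ and $G/\gamma$ for coordinate clipping.
- Extend Theorem 2.1 to high-probability bounds, to noise of infinite variance, and to base optimizers other than SGD.

## 6 Omitted Proofs

Notation introduced in a subsection is local to it.

### 6.1 Proofs of Theorems 2.1 and 2.2

Theorem 2.2 follows by inserting Proposition 2.6 into Lemma 2.3.

For Theorem 2.1, work in the normalized setting. Lemma 2.3 gives $S\le D^2/2+G^2T/2+W$. Apply Proposition 2.4 or 2.5 and subtract $S/2$, which is finite because the steps are bounded. After enlarging $c$,

$$
S\le D^2+24F^2+KT .
$$

Undoing (4) replaces $D$ by $D/(\eta\gamma)$, $F$ by $F/(\eta\gamma^2)$ and $S$ by $T\,\mathbb E[R_T]/(\eta\gamma^2)$. This is the stated bound. Inserting the bound on $S$ back into the bound on $W$ gives the claim about $\mathbb E\|\Delta_{T+1}\|$ made after the theorem. $\square$

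### 6.2 Proof of Proposition 2.4

We use the inequality of Dubins and Savage (1965). If $(M_j)$ is a martingale with $M_0=0$ whose increments have conditional variances $v_j$, then for all $p,q>0$

$$
\mathbb P\Big(\exists j:\ M_j\ge p+q\sum_{i\le j}v_i\Big)\le\frac1{1+pq}. \tag{5}
$$

Fix the parameters

$$
\delta=\tfrac1{12},\quad a=1+\delta,\quad \ell=\frac{G^2}\delta,\quad k=\Big\lceil\frac{8\ell}\delta\Big\rceil,\quad m=\Big\lceil\frac{48Gk}\delta\Big\rceil,\quad \Lambda=\ell+4mG .
$$

Then $\Lambda\le cG^4$, and we assume $T\ge\Lambda$. Let

$$
\tilde f(x)=\inf_w\{f(w)+a\|x-w\|\}.
$$

This function is $a$-Lipschitz and satisfies $0\le\tilde f\le f$. Define the $\mathcal F_t$-measurable variables

$$
r_t=\|\Delta_{t+1}\|,\qquad H_t=f(x_t)+r_t,\qquad X_t=H_t-\tilde f(x_t),
$$

so that $r_t\le X_t\le H_t$. Call a time $t$ *bad* if $r_t<\ell$ and $X_t>\Lambda$. Write $\mathbb E_t$ for expectation given $\mathcal F_t$.

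**Step 1: one step of the energy.** Put $Z_t=r_{t+1}-r_t-\langle\bar g_{t+1},u_t\rangle$. The subgradient inequality at $x_{t+1}$ gives $f(x_{t+1})-f(x_t)\le-\langle\bar g_{t+1},u_t\rangle$. Since $\|u_t\|\le1$,

$$
H_{t+1}\le H_t+Z_t,\qquad X_{t+1}\le X_t+Z_t+a. \tag{6}
$$

Also $|Z_t|\le\|g_{t+1}\|+1+G$. Hence $\mathbb E_tZ_t^2\le9G^2$ and $\mathbb E_t(Z_t+a)^2\le25G^2$.

We always have $\mathbb E_tZ_t\le2G$, because $r_{t+1}\le r_t+\|g_{t+1}\|$. If $r_t\ge\ell$, then $\Delta_{t+1}=r_tu_t$ by (3). Moreover,

$$
r_{t+1}=(\|\Delta_{t+1}+g_{t+1}\|-1)_+\le\sqrt{\|\Delta_{t+1}+g_{t+1}\|^2+1}-1 .
$$

Jensen's inequality and the tangent bound for the square root at $r_t^2$ give

$$
\mathbb E_tr_{t+1}\le\sqrt{r_t^2+2r_t\langle\bar g_{t+1},u_t\rangle+2G^2}-1\le r_t+\langle\bar g_{t+1},u_t\rangle+\frac{G^2}{r_t}-1 .
$$

Combining the two cases,

$$
\mathbb E_tZ_t\le-(1-\delta)+3G\,\mathbf 1\{r_t<\ell\}. \tag{7}
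$$

**Step 2: a potential that grows quickly only at bad times.** For $x\in\mathbb R$ let

$$
\psi(x)=\int_0^x\min\{1,(s/\Lambda-1)_+\}\,ds .
$$

This function vanishes on $(-\infty,\Lambda]$ and satisfies $x-2\Lambda\le\psi(x)\le x_+$. Its derivative lies in $[0,1]$ and is $(1/\Lambda)$-Lipschitz. Put $V_t=\psi(X_t)H_t$. By (6),

$$
\begin{aligned}
V_{t+1}&\le\psi(X_t+Z_t+a)(H_t+Z_t)\\
&\le V_t+H_t\psi'(X_t)(Z_t+a)+\frac{H_t(Z_t+a)^2}{2\Lambda}+\psi(X_t)Z_t+|Z_t+a|\,|Z_t| .
\end{aligned}
$$

Apply (7), together with $\psi(X_t)\le H_t$ and $25G^2/(2\Lambda)\le\delta$. Both $\psi(X_t)$ and $\psi'(X_t)$ vanish unless $X_t>\Lambda$, so

$$
\mathbb E_tV_{t+1}-V_t\le3\delta H_t-(1-\delta)(r_t-2\Lambda)+15G^2+6GH_t\mathbf 1\{t\text{ bad}\}. \tag{8}
$$

**Step 3: escape from a bad time.** Let $s$ be a stopping time, and work on the event that $s$ is finite and bad. Then $f(x_s)-\tilde f(x_s)>4mG$, so some $w$ satisfies

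$$
f(x_s)-f(w)>a\|x_s-w\|+4mG .
$$

Taking the first such $w$ in an enumeration of $\mathbb Q^d$ makes it $\mathcal F_s$-measurable. Necessarily $w\ne x_s$. Let $e=(x_s-w)/\|x_s-w\|$.

For $s<t\le s+2m$ we have $\|x_t-x_s\|\le2m$, and so

$$
\begin{aligned}
\langle\bar g_t,x_s-w\rangle&\ge\langle\bar g_t,x_t-w\rangle-2mG\\
&\ge f(x_t)-f(w)-2mG\\
&\ge f(x_s)-f(w)-4mG .
\end{aligned}
$$

Thus $\langle\bar g_t,e\rangle\ge1+\delta$, while $\langle u_t,e\rangle\le1$. With $M_j=\sum_{i=1}^j\langle\xi_{s+i},e\rangle$, it follows that

$$
r_{s+j}\ge\langle\Delta_{s+j+1},e\rangle\ge-\ell+\delta j+M_j\qquad(j\le2m).
$$

Apply (5) to $-M$, conditionally on $\mathcal F_s$, with $p=2\ell$ and $q=\delta/(2G^2)$. Since $pq=1$, with conditional probability at least $1/2$ we have $M_j>-2\ell-\delta j/2$ for all $j$. On that event, $r_{s+j}>\delta j/2-3\ell\ge\ell$ for $k\le j\le2m$. Therefore

$$
\mathbb P\big(\text{some }t\in[s+k,s+2m]\text{ is bad}\mid\mathcal F_s\big)\le\tfrac12. \tag{9}
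$$

**Step 4: the total cost of bad times.** Partition $\{1,\dots,T\}$ into intervals with lengths between $m$ and $2m$, and fix one of them, $I$. Let $\tau_1$ be the first bad time in $I$. Let $\tau_{i+1}$ be the first bad time in $I$ that is at least $\tau_i+k$. Each is $\infty$ if no such time exists.

By (9), $\mathbb P(\tau_{i+1}<\infty\mid\mathcal F_{\tau_i})\le1/2$ on $\{\tau_i<\infty\}$. Every bad time in $I$ lies in some $[\tau_i,\tau_i+k)$. So, given $\mathcal F_{\tau_1}$, the expected number of bad times in $I$ is at most $2k$.

On $\{\tau_1<\infty\}$ we have $f(x_{\tau_1})>4mG$, and $|f(x_t)-f(x_{\tau_1})|\le2mG$ for $t\in I$. Hence $f(x_t)\ge f(x_{\tau_1})/2$ throughout $I$. Since $\ell\le2mG$, we also have $H_t\le2f(x_{\tau_1})$ at every bad $t\in I$. Consequently,

$$
\sum_{t\in I}\mathbb E\big[H_t\mathbf 1\{t\text{ bad}\}\big]\le4k\,\mathbb E\big[f(x_{\tau_1});\tau_1<\infty\big]\le\frac{8k}m\sum_{t\in I}\mathbb Ef(x_t).
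$$

By the choice of $m$, the last term of (8) has total expectation at most $\delta S$.

**Step 5: summation.** Sum (8) over $1\le t<T$, noting that $\sum_{t<T}\mathbb Er_t=N$. This gives

$$
\mathbb EV_T+(1-4\delta)N\le\mathbb EV_1+4\delta S+(15G^2+2\Lambda)T .
$$

Here $\mathbb EV_1\le\mathbb EH_1^2\le2F^2+2G^2$ and $V_T\ge r_T^2-2\Lambda r_T\ge r_T^2/2-2\Lambda^2$. Using $4\delta=1/3$ and $\Lambda^2\le\Lambda T$, we obtain

$$
\tfrac23W\le\tfrac13S+2F^2+cG^4T .\qquad\square
$$

### 6.3 Proof of Proposition 2.5

We first construct the weights used to average over time scales.

**Lemma 6.1.** *For each integer $L\ge1$ there is a nonincreasing probability vector $(\kappa_j)_{0\le j<2^{L-1}}$ for which*

$$
A(\omega)=2\sum_j\kappa_j\sin\big((j+\tfrac12)\omega\big)\qquad\text{and}\qquad B(\omega)=\sum_j\kappa_j\cos(j\omega)
$$

*satisfy $A(\omega)^2\le(400/L)^2B(\omega)$ on $[-\pi,\pi]$.*

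*Proof.* By symmetry and continuity, take $\omega\in(0,\pi]$. Let $A_h$ and $B_h$ be the two functions for the triangular weights $2(h-j)/(h(h+1))$, $0\le j<h$. Then

$$
B_h(\omega)=\frac{h+\big|\sum_{j<h}e^{\mathrm ij\omega}\big|^2}{h(h+1)}\ge0,
$$

and $B_h(\omega)\ge\cos1>1/2$ when $(h-1)\omega\le1$. The partial sums

$$
\sum_{j<J}\sin\big((j+\tfrac12)\omega\big)=\frac{\sin^2(J\omega/2)}{\sin(\omega/2)}
$$

lie in $[0,\pi/\omega]$. The bound $|\sin x|\le|x|$ and summation by parts therefore give

$$
|A_h(\omega)|\le\min\{2h\omega,\ 4\pi/(h\omega)\}.
$$

Let $\kappa$ be the mixture of the triangular weights of widths $h_i=2^{i-1}$, $1\le i\le L$, with coefficients $2i/(L(L+1))$. Let $m$ be the largest $i\le L$ with $(h_i-1)\omega\le1$. It exists because $h_1=1$.

We have $h_m\omega\le1+\pi$, and $h_{m+1}\omega>1$ if $m<L$. So $|A_{h_i}(\omega)|\le8\pi\,2^{-|i-m|}$ for all $i$. Since $\sum_{i\ge1}i\,2^{-|i-m|}\le3m+2\le5m$,

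$$
|A(\omega)|\le\frac{80\pi m}{L(L+1)},\qquad B(\omega)\ge\frac{m(m+1)}{2L(L+1)} .
$$

The claim follows because $2(80\pi)^2\le400^2$. $\square$

Now set

$$
L=\lceil2000G\rceil,\qquad h=2^{L-1},\qquad n=\lceil96G\sqrt d\,h\rceil,\qquad H_t=f(x_t)+\|\Delta_t\|_1 .
$$

**Lemma 6.2.** *For every $s\ge1$,*

$$
\mathbb E[H_{s+n}-H_s\mid\mathcal F_{s-1}]\le\frac n{24}-\frac n8\,\mathbf 1\{\|\Delta_s\|_\infty>3Gn\}.
$$

*Proof.* Condition on $\mathcal F_{s-1}$ and relabel time $s$ as $0$. Within this proof, set $u_t=g_t=0$ for $t\notin[0,n)$, and $(x_t,\Delta_t)=(x_0,\Delta_0)$ for $t<0$.

For $1\le b\le h$ and $0\le t<n$, convexity and (3) give

$$
\begin{aligned}
f(x_t)-f(x_{t-b})&\le-\Big\langle\bar g_t,\sum_{j=0}^{b-1}u_{t-1-j}\Big\rangle,\\
\|\Delta_{t+1}\|_1-\|\Delta_{t+1-b}\|_1&\le\Big\langle u_t,\sum_{j=0}^{b-1}(g_{t-j}-u_{t-j})\Big\rangle .
\end{aligned}
$$

Sum over $t$ and divide by $b$. The left sides telescope to

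$$
\frac1b\sum_{t=n-b}^{n-1}f(x_t)-f(x_0)\qquad\text{and}\qquad\frac1b\sum_{t=n-b+1}^{n}\|\Delta_t\|_1-\|\Delta_0\|_1 .
$$

Each of $\mathbb Ef(x_t)$ and $\mathbb E\|\Delta_t\|_1$ increases by at most $G\sqrt d$ per step. So the sum of these two expressions has expectation at least $\mathbb E[H_n-H_0]-2G\sqrt d\,h$. In the first inequality $\bar g_t$ is paired with earlier updates, so it may be replaced by $g_t$ under the expectation.

Next, average over $b$ with the weights $b(\kappa_{b-1}-\kappa_b)$, where $\kappa_h=0$. These are nonnegative and sum to one. The result is

$$
\mathbb E[H_n-H_0]\le\mathbb E\sum_t\langle g_t,w_t\rangle-\mathbb EQ+\frac n{48},
$$

where

$$
w_t=\sum_j\kappa_j(u_{t+j}-u_{t-1-j}),\qquad Q=\sum_t\sum_j\kappa_j\langle u_t,u_{t+j}\rangle .
$$

Let $\hat u(\omega)=\sum_tu_te^{-\mathrm it\omega}$. Parseval's identity gives

$$
\sum_{t\in\mathbb Z}\|w_t\|^2=\frac1{2\pi}\int_{-\pi}^\pi A^2\|\hat u\|^2\,d\omega,\qquad Q=\frac1{2\pi}\int_{-\pi}^\pi B\|\hat u\|^2\,d\omega .
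$$

By Lemma 6.1, $\sum_t\|w_t\|^2\le(400/L)^2Q\le Q/(25G^2)$ on every sample path. Young's inequality then gives

$$
\sum_t\langle g_t,w_t\rangle\le\frac Q2+\frac1{50G^2}\sum_t\|g_t\|^2 .
$$

Therefore $\mathbb E[H_n-H_0]\le n/24-\mathbb EQ/2$.

Since $B\ge0$, every coordinate contributes a nonnegative amount to $Q$. Suppose some coordinate of $\Delta_0$ exceeds $3Gn$ in magnitude. By Markov's inequality, $\sum_t\|g_t\|\le2Gn$ with probability at least $1/2$. On that event, this coordinate of the carry moves by at most $2Gn+n\le3Gn$ and keeps its sign. The same coordinate of $u_t$ is then constantly $1$ or constantly $-1$ on $[0,n)$, and it contributes $\sum_j\kappa_j(n-j)\ge n/2$ to $Q$. Hence $\mathbb EQ\ge n/4$. $\square$

*Proof of Proposition 2.5.* Put $\lambda=3Gdn$. From

$$
|H_{t+1}-H_t|\le G\sqrt d+\sqrt d\,\|g_t\|+d
$$

we get $\mathbb E(H_t-H_s)^2\le\lambda^2$ whenever $|t-s|\le n$. Also, $H_s\mathbf 1\{\|\Delta_s\|_\infty>3Gn\}\ge\|\Delta_s\|_1-\lambda$. The variable $H_s$ is nonnegative and $\mathcal F_{s-1}$-measurable, so expanding the square and applying Lemma 6.2 yields

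$$
\begin{aligned}
\mathbb EH_{s+n}^2-\mathbb EH_s^2&\le\frac n{12}\mathbb EH_s-\frac n4\big(\mathbb E\|\Delta_s\|_1-\lambda\big)+\lambda^2\\
&\le\frac n{12}\mathbb Ef(x_s)-\frac n6\mathbb E\|\Delta_s\|_1+2\lambda^2 .
\end{aligned}
$$

Sum over $s\le T$. The left side becomes $\sum_{s=T+1}^{T+n}\mathbb EH_s^2-\sum_{s=1}^n\mathbb EH_s^2$. Each term of the first sum is at least $\frac12\mathbb EH_{T+1}^2-\lambda^2$. Each term of the second is at most $2F^2+2\lambda^2$. For $T\ge n$, dividing by $n$ gives

$$
\tfrac12\mathbb EH_{T+1}^2+\tfrac16N\le\tfrac1{12}S+2F^2+\frac{5\lambda^2T}n .
$$

The left side is at least $W/6$, so

$$
W\le\tfrac12S+12F^2+270\,G^2d^2nT .
$$

For $T<n$ the same bound holds, because $\|\Delta_{t+1}\|\le\sum_{i\le t}\|g_i\|$ gives $W\le2G^2dT^2$. Finally, $270G^2d^2n\le d^{5/2}e^{cG}$ since $G\ge1$. $\square$

### 6.4 Proof of Theorem 3.1

By rescaling, take $\eta=\gamma=1$. We index time from $0$. The plan is to prescribe an orbit that oscillates forever on $L$ time scales, with an extra term in the gradients that cancels the friction. We then show that these gradients come from a convex function.

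**Step 1: the orbit.** Put $a=8L$, $h_k=2^k$ and $h=h_L$. Put $\theta_k=h_k/2$ for $1\le k\le L$, and $\theta_0=3h/4$. The coordinates of $x$ are oscillators $A_k,B_k$ for $1\le k\le L$ and timers $z_k$ for $0\le k\le L$. Define $x_t$ by

$$
A_k(t)=\operatorname{dist}(t,2h_k\mathbb Z),\qquad B_k(t)=A_k\big((t-\theta_k)_+\big),\qquad z_k(t)=\theta_k-\min\{t,a\theta_k\}.
$$

With $q_k(y)=\frac a{h_k}(y-h_k/2)^2$, define the nonnegative convex function

$$
\Phi(x)=a(z_0)_++\sum_{k=1}^L\Big(q_k(A_k)+\max\{q_k(B_k),\ q_k(0)+az_k\}\Big).
$$

At $x_t$, the second branch of the $k$th maximum is active when $t<\theta_k$. The first branch is active when $t\ge\theta_k$. Indeed, for $\theta_k\le t\le a\theta_k$ we have $B_k\le-z_k$, so $q_k(B_k)\ge q_k(0)-aB_k\ge q_k(0)+az_k$. For $t>a\theta_k$ the second branch is negative.

Hence $\Phi$ has a subgradient $p_t$ at $x_t$ whose $A_k$, $B_k$ and $z_k$ coordinates are, respectively,

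$$
q_k'(A_k(t)),\qquad q_k'(B_k(t))\,\mathbf 1\{t\ge\theta_k\},\qquad a\,\mathbf 1\{t<\theta_k\}.
$$

Let $u_t=x_t-x_{t+1}$, and let $v_t$ be $u_t$ with its timer coordinates set to zero. Put $g_t=p_t+v_t$, so that $\|g_t\|_\infty\le a+1$.

**Step 2: U-Clip follows the orbit.** Let $\Delta_{t+1}=\sum_{s\le t}(g_s-u_s)$. Since $\|u_t\|_\infty\le1$, recursion (1) holds provided $u_t$ equals the sign of $\Delta_{t+1}$ in each coordinate where the latter is nonzero.

In coordinate $z_k$, the carry is $a\min\{t+1,\theta_k\}-\min\{t+1,a\theta_k\}\ge0$. It is nonzero only when $t+1<a\theta_k$, and then the update is $1$.

In coordinate $A_k$, the carry is $\sum_{s\le t}q_k'(A_k(s))$, which equals

$$
\begin{cases}
a(t+1)(t/h_k-1)\le0&\text{for }0\le t<h_k,\\[2pt]
aj\big(1-(j+1)/h_k\big)\ge0&\text{for }t=h_k+j,\ 0\le j<h_k .
\end{cases}
$$

The update is $-1$ in the first range and $1$ in the second. The carry vanishes at $t=2h_k-1$, so the pattern repeats. Coordinate $B_k$ has zero gradient, update and carry before time $\theta_k$, and then behaves in the same way.

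**Step 3: the gradients are compatible with convexity.** Define

$$
b(s,t)=\Phi(x_t)-\Phi(x_s)-\langle p_s,x_t-x_s\rangle .
$$

Let $M$ be the largest absolute difference between $x_t$ and $x_s$ in an oscillator coordinate, and let $\tau=|t-s|$. Then $M\le\min\{\tau,h\}$. We claim that

$$
b(s,t)\ge\frac{aM}4=2LM\ge\langle v_s,x_t-x_s\rangle. \tag{10}
$$

Only the first inequality needs proof, and it is trivial when $\tau=0$.

Every summand of $\Phi$ contributes a nonnegative amount to $b(s,t)$. The summand $q_k(A_k)$ contributes $\frac a{h_k}(A_k(t)-A_k(s))^2$. If $s\ge\theta_k$, the $k$th maximum contributes at least $\frac a{h_k}(B_k(t)-B_k(s))^2$.

When $\tau\le h_k$,

$$
|A_k(t)-A_k(s)|=\min\Big\{\tau,\ 2\operatorname{dist}\Big(\frac{s+t}2,\,h_k\mathbb Z\Big)\Big\}.
$$

If also $s,t\ge\theta_k$, the same formula holds for $B_k$ with the lattice shifted by $h_k/2$. The distances to the two lattices sum to $h_k/2$, so in this case

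$$
\max\{|A_k(t)-A_k(s)|,\ |B_k(t)-B_k(s)|\}\ge\min\{\tau,h_k/2\}. \tag{11}
$$

*Case 1: $1\le\tau\le h/2$.* Choose $k$ with $h_k/4<\tau\le h_k/2$. If $s,t\ge\theta_k$, apply (11). Otherwise both times lie in $[0,h_k]$, where $A_k(t)=t$. Either way, the quadratic contributions at scale $k$ are at least $a\tau^2/h_k\ge a\tau/4\ge aM/4$.

*Case 2: $s,t\ge h/2$.* All the quadratic lower bounds above apply. The oscillators are $2h$-periodic from time $h/2$ on. Adding a multiple of $2h$ to the earlier time therefore changes neither these bounds nor $M$, so we may assume $\tau\le h$. If $\tau=0$ then $M=0$. If $1\le\tau\le h/2$, argue as in Case 1. Otherwise (11) with $k=L$ gives a contribution of at least $ah/4\ge aM/4$.

*Case 3: $\min\{s,t\}<h/2$ and $\tau>h/2$.* If both times are at most $h$, then $A_L$ contributes $a\tau^2/h\ge ah/4$. Otherwise $z_0\ge h/4$ at the earlier time and $z_0\le-h/4$ at the later one. In either order, the summand $a(z_0)_+$ then contributes at least $ah/4$.

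This proves (10).

**Step 4: the objective.** Define

$$
f(x)=\max\Big\{0,\ \max_{s\ge0}\big(\Phi(x_s)+\langle g_s,x-x_s\rangle\big)\Big\}.
$$

The sequence $(x_s,g_s)$ is eventually periodic, so $f$ is polyhedral. It is bounded below, so it attains its minimum. Its subgradients have coordinates of magnitude at most $a+1$. By (10), $f(x_t)=\Phi(x_t)$ and $g_t\in\partial f(x_t)$ for every $t$.

Let $x^\circ$ have $A_k=B_k=h_k/2$ and all timers equal to $-h$, so that $\Phi(x^\circ)=0$. Because $p_s\in\partial\Phi(x_s)$, the $s$th affine piece of $f$ is at most

$$
\langle v_s,x^\circ-x_s\rangle\le\sum_{k=1}^Lh_k\le2h
$$

at $x^\circ$. Thus $\min f\le2h$.

For $t\ge h/2$ we have $|A_L(t)-h/2|+|B_L(t)-h/2|=h/2$, so $f(x_t)\ge ah/8=Lh$. Hence $f(x_t)-\min f\ge(L-2)h\ge2^L$. $\square$

### 6.5 Proof of Proposition 3.2

Take $f_t(x)=(\gamma-\alpha)x$ for $t\le T/2$ and $f_t(x)=-(\gamma-\alpha)x$ afterwards. Let $x_1=x_*=0$ and $\gamma_t=\gamma$, and let the $\xi_t$ be independent and uniform on $\{-\sigma,\sigma\}$.

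We have $x_t=\eta\Delta_t-\eta\sum_{i<t}g_i$. Since $\sum_t\bar g_t=0$, we also have $-\sum_{i<t\le T}\bar g_i\bar g_t=\frac12\sum_t\bar g_t^2\ge0$. Therefore

$$
\mathbb E[R_T]\ge\frac\eta T\sum_{t=1}^T\bar g_t\,\mathbb E\Delta_t .
$$

In the first half $g_t\ge0$, so $\Delta_{t+1}=(\Delta_t+\xi_t-\alpha)_+$. Thus $\Delta_t$ has the law of the running maximum of a random walk with bounded steps and negative drift. It increases in law to a stationary variable $Y$, all of whose moments are finite.

Let $I=(Y+\xi-\alpha)_-\in[0,\sigma+\alpha]$, where $\xi$ is an independent copy of the noise. Comparing first and second moments under stationarity gives $\mathbb EI=\alpha$ and

$$
2\alpha\,\mathbb EY=\sigma^2+\alpha^2-\mathbb EI^2\ge\sigma^2+\alpha^2-\alpha(\sigma+\alpha)=\sigma(\sigma-\alpha).
$$

In the second half $g_t\le0$, so a positive carry satisfies $\Delta_{t+1}\le(\Delta_t-\gamma)_+$. The carry becomes nonpositive within $\lceil\Delta_{T/2+1}/\gamma\rceil$ steps. Since $\mathbb EY^2<\infty$, the expected length of this phase and its expected contribution to the sum are bounded uniformly in $T$. From then on, $-\Delta_t$ obeys the first-half recursion with noise $-\xi_t$ from a nonnegative start, and so it dominates a copy started at zero. Hence

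$$
\liminf_{T\to\infty}\mathbb E[R_T]\ge\eta(\gamma-\alpha)\,\mathbb EY\ge\eta\,\frac{(\gamma-\alpha)\,\sigma(\sigma-\alpha)}{2\alpha}.
$$

The second inequality in the proposition follows from $\alpha\le\sigma/2\le\gamma/4$. $\square$
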